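# A Simpler ExpTime Tableau Procedure for the Description Logic SHIQ with Global State Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that satisfiability of a knowledge base in the description logic SHIQ has an ExpTime tableau decision procedure based on global state caching and integer linear feasibility checking. Nguyen stated this result for numbers coded in unary. Our proof uses a different and smaller calculus, and it covers binary coding as well.

## 1 Introduction

The description logic SHIQ is ALC with transitive roles, role hierarchies, inverse roles and qualified number restrictions on simple roles. Its central reasoning problem is to decide whether a knowledge base has a model. Tobies [14] showed by automata that the problem is ExpTime-complete, even for binary coding of numbers. The traditional tableau procedure [5] does not attain this bound.

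Tableaux can often be made optimal by global caching, which goes back to Pratt [12] and was developed for ALC by Goré and Nguyen [3]. For inverse roles, Goré and Widmann [4] introduced global *state* caching, in which a node is expanded again when its state turns out to lack information. Nguyen [8] combined this with feasibility tests for integer linear constraints. His main result is an ExpTime tableau decision procedure for SHIQ knowledge bases under unary coding. His bound also covers binary coding if all at-most numbers, or all at-least numbers, are bounded by the input size. The method was later adapted to SHOQ [9].

Arithmetic treatments of number restrictions go back to Ohlbach and Koehler [10]. Ding and Haarslev [2] outlined an ExpTime tableau procedure for ALCQI concepts with respect to a TBox, under either coding, which adds cut formulas in advance. Kupke, Pattinson and Schröder [6] treat global caching for arithmetic modal logics without converse. Lu and Tan [7] gave a simple elimination algorithm for a guarded two-variable logic with richer arithmetic (see also [1]). It starts from all complete types and uses small-solution theorems of integer programming. Transitive roles and ABoxes are outside its language.

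In this paper we prove Nguyen's result, for both codings, with a new calculus. As in [8], nodes are generated on demand, states are cached without reference to their predecessors, and every cut is triggered by a formula already in the tableau. The proof uses no external theorem and no preliminary elimination of transitivity or of the ABox. Two choices make it short.

- **An edge is an ABox with two individuals.** One set of standard rules then handles both the input ABox and the edges between unnamed elements. In particular, the roles of an edge are settled inside that edge. No rules are needed for merging successors with each other or with a predecessor, which is the main burden of the soundness proof in [8].
- **Inequalities belong to the node that uses a state.** The known neighbours of an individual supply the constant terms, and the state supplies the variables. Labels need no residual counters, so a closed node is simply an unsatisfiable ABox.

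Two-element building blocks are familiar from type elimination [7, 13], and our closing rule is a tableau counterpart of the edge elimination of Lu and Tan. Our contribution is to make this work with partial labels that are built on demand.

Some change of calculus is unavoidable. The rules as printed in [8] reject a satisfiable knowledge base (Remark 3.6). We therefore prove the existence of the procedure, and not the correctness of those particular rules.

Section 2 fixes notation and solves the feasibility problem. Section 3 presents the calculus, with examples, and states its properties. Section 4 proves them, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation and Semantics of SHIQ

A *role* is a role name $r$ or its inverse $r^-$, with $(r^-)^-=r$. An *RBox* $\mathcal R$ is a finite set of axioms $R\sqsubseteq S$ and $R\circ R\sqsubseteq R$. Let $\sqsubseteq_{\mathcal R}$ be the least preorder on roles that contains the axioms $R\sqsubseteq S$ of $\mathcal R$ and is preserved by inverting both sides. A role $R$ is *transitive* if $\mathcal R$ contains the transitivity axiom for $R$ or for $R^-$. It is *simple* if there is no transitive $T\sqsubseteq_{\mathcal R}R$.

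We write concepts in the normal form
$$C,D::=\top\mid\bot\mid A\mid\neg A\mid C\sqcap D\mid C\sqcup D\mid\forall R.C\mid{\geq}n\,R.C\mid{\leq}n\,R.C\qquad(n\geq1).$$
Concepts of the last two forms are called *restrictions* and are written ${\bowtie}n\,R.C$. Their role must be simple, except in ${\geq}1\,R.C$, which is also written $\exists R.C$. The *complement* $C\mapsto\overline C$ is the involution given by
$$\top\leftrightarrow\bot,\quad A\leftrightarrow\neg A,\quad C\sqcap D\leftrightarrow\overline C\sqcup\overline D,\quad \forall R.C\leftrightarrow{\geq}1\,R.\overline C,\quad {\leq}n\,R.C\leftrightarrow{\geq}(n{+}1)\,R.C.$$
It preserves the height of a concept, where $\top,\bot,A,\neg A$ have height 0. Any SHIQ concept can be normalized in polynomial time: replace ${\geq}0\,R.C$ by $\top$ and ${\leq}0\,R.C$ by $\forall R.\neg C$, and push negations inwards.

A *TBox* $\mathcal T$ is a finite set of concepts. An axiom $C\sqsubseteq D$ is represented by $\overline C\sqcup D$, and an equivalence by two such concepts. An *ABox* $\mathcal A$ is a finite set of assertions $a{:}C$, $R(a,b)$ and $a\not\doteq b$. We identify $a\not\doteq b$ with $b\not\doteq a$. A *knowledge base* is a triple $\langle\mathcal R,\mathcal T,\mathcal A\rangle$.

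An *interpretation* $\mathcal I$ has a non-empty domain and interprets concept names, role names and individuals as sets, binary relations and elements. Different individuals may denote the same element. Inverses, Boolean connectives, role axioms and assertions have their usual meaning. An element $d$ is in $(\forall R.C)^{\mathcal I}$ if all its $R^{\mathcal I}$-successors are in $C^{\mathcal I}$. It is in $({\bowtie}n\,R.C)^{\mathcal I}$ if
$$|\{e\in C^{\mathcal I}\mid\langle d,e\rangle\in R^{\mathcal I}\}|\bowtie n.$$
We say that $\mathcal I$ satisfies $\mathcal T$ if every concept of $\mathcal T$ holds at every element. A knowledge base is *satisfiable* if some interpretation satisfies all three components.

### 2.2 An Integer Feasibility Problem

Consider a system
$$c_i+\sum_{j=1}^m a_{ij}z_j\ \bowtie_i\ b_i\qquad(1\leq i\leq l),$$
where $a_{ij},b_i,c_i\in\mathbb N$ and each $\bowtie_i$ is $\leq$ or $\geq$. It is *feasible* if it has a solution in $\mathbb N=\{0,1,\dots\}$. The next lemma is standard dynamic programming (cf. [11]).

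**Lemma 2.1.** *If all $b_i\leq k$, feasibility can be decided in time polynomial in $(k+2)^l$ and the size of the system.*

*Proof.* For $p\in\mathbb N^l$, obtain $[p]$ by lowering every entry greater than $k+1$ to $k+1$. Then $[[p]+q]=[p+q]$ for all $q\in\mathbb N^l$, and $p_i\bowtie_i b_i$ iff $[p]_i\bowtie_i b_i$. Form the graph on $\{0,\dots,k+1\}^l$ with an edge from $p$ to $[p+q]$ for each column $q$ of $(a_{ij})$. The system is feasible iff some vertex $p$ with $p_i\bowtie_i b_i$ for all $i$ is reachable from $[c]$. □

## 3 ExpTime Tableaux for SHIQ

### 3.1 Data Structures and the Tableau Framework

Fix a knowledge base $\langle\mathcal R,\mathcal T,\mathcal A\rangle$. We assume $\mathcal A\neq\emptyset$, adding $a{:}\top$ if necessary. Only the role names of the knowledge base and their inverses are considered. Let $x$ and $y$ be two individuals that do not occur in $\mathcal A$.

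Let $X$ be a set of assertions, where we now also allow assertions $\neg R(a,b)$.

- A *model of $X$* is an interpretation satisfying $\mathcal R$, $\mathcal T$ and $X$.
- $X$ has a *clash* if it contains $a{:}\bot$, or $a\not\doteq a$, or both $a{:}C$ and $a{:}\overline C$, or both $R(a,b)$ and $\neg R(a,b)$. In that case it has no model.
- $b$ is a *neighbour* of $a$ in $X$ if $S(a,b)\in X$ for some role $S$.

For an individual $a$ and a restriction $\varphi={\bowtie}n\,R.C$, put
$$X(a)=\{D\mid a{:}D\in X\},\qquad W_X(a,\varphi)=\{b\mid R(a,b)\in X\text{ and }b{:}C\in X\}.$$

A tableau consists of finitely many trees. The *main tree* has a root labelled $\mathcal A$. The root of every other tree is a *state* and is labelled by a set of concepts. All other nodes, including the root of the main tree, are *non-states* and are labelled by sets of assertions. In our notation a node stands for its label. States are cached globally: no two have the same label. The non-states below a state $\Gamma$ describe an element $x$ satisfying $\Gamma$ together with one neighbour $y$.

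A *leaf* is a non-state without children. It is *open* if it has no clash and has not been marked as closed. We write $\mathit{Open}(\Gamma)$ for the current set of open leaves in the tree of the state $\Gamma$. A non-state is *saturated* if no static rule (Section 3.3) applies to it.

Let $v$ be a saturated open leaf and let $a\neq x$ be an individual occurring in $v$. If the state $\Gamma=v(a)$ exists, we say that $v$ *uses* it. The system $\mathit{IL}(v,a)$ then has a variable $z_w$ for each $w\in\mathit{Open}(\Gamma)$, and for each restriction $\varphi={\bowtie}n\,R.C$ in $\Gamma$ it has the inequality
$$|W_v(a,\varphi)|+\sum_{w\in\mathit{Open}(\Gamma)}|W_w(x,\varphi)|\cdot z_w\ \bowtie\ n.\tag{1}$$
Informally, $z_w$ is the number of additional neighbours of $a$ that are described by $w$.

The construction starts with the root of the main tree and applies the rules of Section 3.3 in any order. The *live* leaves form the least set that contains the open leaves of the main tree and includes $\mathit{Open}(\Gamma)$ whenever one of its members uses $\Gamma$. A tableau is *finished* when no rule applies to a live leaf.

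### 3.2 Illustrative Examples

The examples refer to the rules of the next subsection.

**Example 3.1.** Let $\mathcal R=\mathcal T=\emptyset$ and $\mathcal A=\{a{:}D\}$, where $D=\exists r.\forall r^-.B$. The root uses the state $\{D\}$, whose child is $\{x{:}D,\ r(x,y),\ y{:}\forall r^-.B\}$. The static rules add $x{:}B$, which the state did not provide. So (Cut) splits the root on $a{:}B$ and $a{:}\neg B$. The tree of the state $\{D,\neg B\}$ ends in a clash. Hence the second branch gets the inequality $0\geq1$ and is closed. The first branch stays open.

**Example 3.2.** Let $\mathcal R=\{s\sqsubseteq r\}$, $\mathcal T=\emptyset$ and
$$\mathcal A=\{a{:}\top,\ a{:}\exists r.C,\ s(a,b),\ b{:}\neg A\},\qquad C=A\sqcap({\leq}1\,r^-.\top\sqcap\exists s^-.\top).$$
After saturation the main tree has one open leaf $v$, with $v(a)=\{\top,\exists r.C\}$. The tree of this state gets two saturated leaves: $w_1$ contains $s^-(y,x)$, and $w_2$ contains $\neg s^-(y,x)$. Both use the same state $w_1(y)=w_2(y)$, whose tree has one open leaf. Their systems are
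$$\mathit{IL}(w_1,y):\ \ 1+z\leq1,\ \ 1+z\geq1;\qquad\quad \mathit{IL}(w_2,y):\ \ 1+z\leq1,\ \ z\geq1.$$
So $w_2$ is closed, while $w_1$ and $v$ stay open. Attaching one copy of $w_1$ to $a$ gives a model with domain $\{a,b,c\}$, $A^{\mathcal I}=\{c\}$ and $r^{\mathcal I}=s^{\mathcal I}=\{\langle a,b\rangle,\langle a,c\rangle\}$.

### 3.3 The Tableau Rules

**The static rules.** A rule of the following table applies to $X$ if its premises hold in $X$ and none of its alternatives is a subset of $X$. Its *results* are the sets $X\cup Y$, one for each alternative $Y$.

| Rule | Premises | Alternatives |
|---|---|---|
| (T) | $a$ occurs in $X$, and $C\in\mathcal T$ | $\{a{:}C\}$ |
| (⊓) | $a{:}C\sqcap D$ | $\{a{:}C,\ a{:}D\}$ |
| (⊔) | $a{:}C\sqcup D$ | $\{a{:}C\}$ or $\{a{:}D\}$ |
| (H) | $R(a,b)$, with $R\sqsubseteq_{\mathcal R}S$ | $\{S(a,b),\ S^-(b,a)\}$ |
| (∀) | $a{:}\forall R.C$ and $R(a,b)$ | $\{b{:}C\}$ |
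| (∀₊) | $a{:}\forall R.C$ and $T(a,b)$, with $T\sqsubseteq_{\mathcal R}R$ and $T$ transitive | $\{b{:}\forall T.C\}$ |
| (choose) | $a{:}{\bowtie}n\,R.C$ and $R(a,b)$ | $\{b{:}C\}$ or $\{b{:}\overline C\}$ |
| (role) | $a{:}{\geq}n\,R.C$ and $S(a,b)$ | $\{R(a,b)\}$ or $\{\neg R(a,b)\}$ |

There is one more static rule.

- **(merge)** applies if $\varphi\in X(a)$ is a $\leq$-restriction, $b$ and $c$ are different members of $W_X(a,\varphi)$, and $(b\not\doteq c)\notin X$. Its results are $X\cup\{b\not\doteq c\}$ and the set obtained from $X$ by replacing $c$ with $b$.

These are essentially the non-generating rules of [5]. The rule (role) is a variant of a rule that [8] uses for named individuals.

**The rules for building the tableau.** Each rule acts on an open leaf $v$. In the last three, $v$ is saturated, $a\neq x$ is an individual occurring in $v$, and $\Gamma=v(a)$.

- **(Static)** Choose an instance of a static rule that applies to $v$, and give $v$ one child for each result.
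- **(State)** If the state $\Gamma$ does not exist, create it. For each ${\geq}n\,R.C\in\Gamma$, give it the child $\{x{:}D\mid D\in\Gamma\}\cup\{R(x,y),\ y{:}C\}$.
- **(Cut)** If the state $\Gamma$ exists and $C\in w(x)\setminus\Gamma$ for some $w\in\mathit{Open}(\Gamma)$, give $v$ the children $v\cup\{a{:}C\}$ and $v\cup\{a{:}\overline C\}$.
- **(Close)** If the state $\Gamma$ exists, all members of $\mathit{Open}(\Gamma)$ are saturated, and $\mathit{IL}(v,a)$ is infeasible, mark $v$ as closed.

In the tree of a state, every role assertion has arguments $(x,y)$ or $(y,x)$. So (merge) never applies there, and labels only grow along branches. Thus every non-state $w$ in the tree of $\Gamma$ satisfies
$$\Gamma\subseteq w(x),\qquad\text{and $y$ is the only neighbour of $x$ in $w$.}\tag{2}$$

### 3.4 Properties of the Tableaux

Let $N$ be the size of $\langle\mathcal R,\mathcal T,\mathcal A\rangle$, with numbers coded in unary or in binary.

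**Lemma 3.3 (Complexity).** *Every sequence of rule applications has length at most $2^{O(N^4)}$, and a finished tableau can be constructed in time $2^{O(N^4)}$.*

**Theorem 3.4 (Soundness and Completeness).** *Take any finished tableau for a SHIQ knowledge base $\langle\mathcal R,\mathcal T,\mathcal A\rangle$. The knowledge base is satisfiable iff the main tree has an open leaf.*

The decision procedure constructs a finished tableau and inspects its main tree.

**Corollary 3.5.** *This tableau procedure decides satisfiability of SHIQ knowledge bases in deterministic exponential time, for both unary and binary coding of numbers.*

**Remark 3.6.** The rules printed in the arXiv paper [8] reject the satisfiable knowledge base of Example 3.2. This remark uses the notation of [8], and nothing below depends on it.

The rule (NUS) first branches on $b{:}C$, which closes, and $b{:}\overline C$. The second branch leads to a state whose only $\succeq$-assertion is $a{:}{\succeq}1\,r.C$. By (TF), this state has a single successor, with role set $\{r\}$. Once $C$ is decomposed, (KCC₅) and (KCC₁) cause a branching on $a{:}\forall s.\bot$ and $a{:}\exists s.\top_r$. The former closes because of $s(a,b)$. In the latter, (NUS) branches on $b{:}\bot$, which closes, and $b{:}\top_r$.

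Now (FS₂) counts $b$ as a witness for $a{:}\exists s.\top_r$ and adds no $\succeq$-assertion for it. So the new state again has a single successor, with role set $\{r\}$, and (KCC₅) no longer applies. Then (FS₁) produces a state containing ${\preceq}0\,r^-.\top$ and ${\succeq}1\,s^-.\top$. Its constraints are infeasible, and closedness propagates to the root. The soundness proof in [8] assumes that $\exists s.\top_r$ in the label of a state makes (TF) offer an $s$-successor, and this fails here.

## 4 Proofs

### 4.1 Complexity

*Proof of Lemma 3.3.* Let $\Sigma_0$ consist of the subconcepts of the knowledge base and their complements. Let $\Sigma$ extend $\Sigma_0$ by all $\forall R.C$ and $\exists R.C$ with $C\in\Sigma_0$. Then $|\Sigma|=O(N^2)$, and all numbers in $\Sigma$ are at most $2^N$. The set $\Sigma$ is closed under subconcepts, complements and the change of role in (∀₊), so it contains every concept in the tableau. Hence there are at most $2^{|\Sigma|}$ states and $O(N^3)$ possible assertions.

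A child of a non-state either has fewer individuals than its parent, or has the same individuals and strictly more assertions. For the static rules this is immediate. For (Cut), we have $C\notin\Gamma$ by assumption, and $\overline C\notin\Gamma$ because $\Gamma\cup\{C\}\subseteq w(x)$ and $w$ has no clash. So every tree has depth $O(N^4)$. States have at most $|\Sigma|$ children and non-states at most two, so there are at most $2^{O(N^4)}$ nodes. Each rule application creates a node or closes a leaf, and neither action is ever undone. This bounds the number of applications.

Computing the live leaves, finding an applicable rule and applying it take time polynomial in $N$ and the size of the tableau, apart from polynomially many feasibility tests. By Lemma 2.1 with $l\leq|\Sigma|$ and $k=2^N$, each test takes time $2^{O(N^4)}$. □

### 4.2 Soundness

Among the neighbours that it mentions, a saturated set never undercounts for a $\geq$-restriction and never overcounts for a $\leq$-restriction.

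**Lemma 4.1.** *Let $\mathcal I$ be a model of a saturated set $X$, and let $\varphi={\bowtie}n\,R.C\in X(a)$. Put*
$$K=\{b^{\mathcal I}\mid b\text{ is a neighbour of }a\text{ in }X\},\qquad E=\{e\in C^{\mathcal I}\mid\langle a^{\mathcal I},e\rangle\in R^{\mathcal I}\}.$$
*Then $|W_X(a,\varphi)|\bowtie|K\cap E|$.*

*Proof.* The map $b\mapsto b^{\mathcal I}$ sends $W_X(a,\varphi)$ into $K\cap E$. If $\bowtie$ is $\leq$, the map is injective, because (merge) does not apply. If $\bowtie$ is $\geq$, it is surjective. Indeed, let $b$ be a neighbour of $a$ with $b^{\mathcal I}\in E$. As $\mathcal I$ is a model of $X$, neither $\neg R(a,b)$ nor $b{:}\overline C$ is in $X$. So $R(a,b)\in X$ by (role), and then $b{:}C\in X$ by (choose). □

**Lemma 4.2.** *At every stage of the construction, every model of a non-state $u$ is a model of some open leaf of the subtree rooted at $u$.*

*Proof.* We use induction on the number of rule applications. A newly created non-state is a leaf, and it is open if it has a model. This covers the initial tableau and (State).

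If (Static) or (Cut) is applied to $v$, every model $\mathcal I$ of $v$ is a model of one of its children. For (merge), the child is chosen according to whether $b^{\mathcal I}=c^{\mathcal I}$. For (∀₊), note that every $T$-successor of $b^{\mathcal I}$ is a $T$-successor, and hence an $R$-successor, of $a^{\mathcal I}$. The other cases are immediate from the semantics.

It remains to show that (Close) never applies to a leaf that has a model. Let $v$, $a$, $\Gamma$ be as in that rule, with all members of $\mathit{Open}(\Gamma)$ saturated, and let $\mathcal I$ be a model of $v$. We construct a solution of $\mathit{IL}(v,a)$.

For each restriction $\varphi={\bowtie}n\,R.C\in\Gamma$, let $K$ and $E_\varphi$ be the sets of Lemma 4.1 for $X=v$. The set $K$ does not depend on $\varphi$, and $|E_\varphi|\bowtie n$. For each $\geq$-restriction $\varphi={\geq}n\,R.C\in\Gamma$, pick $n$ elements of $E_\varphi$. Let $Z$ be the finite set of picked elements outside $K$. Then every restriction $\varphi={\bowtie}n\,R.C\in\Gamma$ satisfies
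$$|(K\cup Z)\cap E_\varphi|\bowtie n.\tag{3}$$
For $\geq$ this holds by the choice of $Z$, and for $\leq$ it holds because $|E_\varphi|\leq n$.

For $e\in Z$, obtain $\mathcal I_e$ from $\mathcal I$ by interpreting $x$ as $a^{\mathcal I}$ and $y$ as $e$. This changes no concept or role. So $\mathcal I_e$ is a model of a child of the state $\Gamma$, namely the child for a restriction for which $e$ was picked. By the induction hypothesis, $\mathcal I_e$ is a model of some $w_e\in\mathit{Open}(\Gamma)$. By (2) and Lemma 4.1,
$$|W_{w_e}(x,\varphi)|\bowtie|\{e\}\cap E_\varphi|.$$
Lemma 4.1 also gives $|W_v(a,\varphi)|\bowtie|K\cap E_\varphi|$. Adding these inequalities and using (3), we get
$$|W_v(a,\varphi)|+\sum_{e\in Z}|W_{w_e}(x,\varphi)|\ \bowtie\ |(K\cup Z)\cap E_\varphi|\ \bowtie\ n.$$
Thus $z_w=|\{e\in Z\mid w_e=w\}|$ solves $\mathit{IL}(v,a)$. □

Applied to the root of the main tree, Lemma 4.2 gives the "only if" part of Theorem 3.4.

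### 4.3 Completeness

Suppose the main tree of a finished tableau has an open leaf $v_0$. Every live leaf $v$ is saturated, since (Static) does not apply to it. Let $a\neq x$ occur in $v$. Then:

- the state $v(a)$ exists, since (State) does not apply, and so all $w\in\mathit{Open}(v(a))$ are live and saturated;
- $w(x)=v(a)$ for all these $w$, by (2) and since (Cut) does not apply;
- $\mathit{IL}(v,a)$ is feasible, since (Close) does not apply.

**Gluing the leaves.** We build a possibly infinite set $M$ of assertions as a union of *pieces*, each a renamed copy of a live leaf. The first piece is $v_0$, and each of its individuals $a$ gets the *origin* $\langle v_0,a\rangle$.

Every individual is then processed once, in breadth-first order. To process $d$ with origin $\langle v,a\rangle$, take a solution $(z_w)$ of $\mathit{IL}(v,a)$. For each $w\in\mathit{Open}(v(a))$, add $z_w$ copies of $w$. In each copy, rename $x$ to $d$ and rename $y$ to a fresh individual, which gets the origin $\langle w,y\rangle$.

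The individual $d$ occurs only in the piece that introduced it and in the pieces added when it is processed. Since $w(x)=v(a)$, all these pieces assign it the same concepts:
$$P(d)=M(d)=v(a)\quad\text{for every piece $P$ in which $d$ occurs.}\tag{4}$$
This has three consequences.

**(a)** $M(d)$ contains neither $\bot$ nor a concept together with its complement, since no piece has a clash.

**(b)** No rule of the table in Section 3.3 applies to $M$. The premises of such a rule concern one individual, or one role assertion and a concept at its first argument. By (4) they lie in a single piece, and that piece is saturated.

**(c)** If $\varphi={\bowtie}n\,R.C\in M(d)$, then $|W_M(d,\varphi)|\bowtie n$. By (4), $W_M(d,\varphi)$ is the union of the sets $W_P(d,\varphi)$ over the pieces $P$ containing $d$. These sets are disjoint, since each added piece has its own fresh individual. So $|W_M(d,\varphi)|$ is the left-hand side of (1) at the chosen solution.

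**The model.** The domain of $\mathcal I$ is the set of individuals of $M$. Let $M_R=\{\langle d,e\rangle\mid R(d,e)\in M\}$, write $^+$ for transitive closure, and put
$$A^{\mathcal I}=\{d\mid A\in M(d)\},\qquad R^{\mathcal I}=M_R\ \cup\bigcup_{T\sqsubseteq_{\mathcal R}R,\ T\text{ transitive}}M_T^+.$$
By (H), $M_{R^-}$ is the converse of $M_R$, and $M_R\subseteq M_S$ whenever $R\sqsubseteq_{\mathcal R}S$. Hence the definition respects inverses and role inclusions. Moreover, $R^{\mathcal I}=M_R^+$ for transitive $R$, and $R^{\mathcal I}=M_R$ for simple $R$. In particular, $\mathcal I$ satisfies $\mathcal R$.

**Lemma 4.3.** *If $D\in M(d)$, then $d\in D^{\mathcal I}$.*

*Proof.* We use induction on the height of $D$. Height 0 follows from (a) and the definition of $\mathcal I$. The cases of $\sqcap$ and $\sqcup$ follow from (b).

Let $D={\geq}n\,R.C$. By (c), $W_M(d,D)$ has at least $n$ members. They are $R^{\mathcal I}$-successors of $d$, and they lie in $C^{\mathcal I}$ by induction.

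Let $D={\leq}n\,R.C$, and let $e\in C^{\mathcal I}$ with $\langle d,e\rangle\in R^{\mathcal I}$. Since $R$ is simple, $R(d,e)\in M$. By (choose), $M(e)$ contains $C$ or $\overline C$, and the induction hypothesis excludes $\overline C$. So $e\in W_M(d,D)$, and by (c) there are at most $n$ such $e$.

Let $D=\forall R.C$, and let $\langle d,e\rangle\in R^{\mathcal I}$. If $\langle d,e\rangle\in M_R$, then $C\in M(e)$ by (∀). Otherwise there is an $M_T$-path $d=d_0,\dots,d_k=e$ with $k\geq2$, for some transitive $T\sqsubseteq_{\mathcal R}R$. By (∀₊), $\forall T.C$ belongs to $M(d_1),\dots,M(d_{k-1})$, and then $C\in M(e)$ by (∀). In both cases $e\in C^{\mathcal I}$ by induction. □

By (T) and Lemma 4.3, $\mathcal I$ satisfies $\mathcal T$. Finally, let $h$ be the composition of the replacements made by (merge) on the branch leading to $v_0$, so that $h(\mathcal A)\subseteq v_0\subseteq M$. Interpret each individual $a$ of $\mathcal A$ as $h(a)$, and other individuals arbitrarily. The concept assertions of $\mathcal A$ hold by Lemma 4.3, and its role assertions hold because $M_R\subseteq R^{\mathcal I}$. If $(a\not\doteq b)\in\mathcal A$, then $h(a)\neq h(b)$, since $v_0$ has no clash. So $\mathcal I$ satisfies the knowledge base, and Theorem 3.4 is proved. □

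## 5 Concluding Remarks

Treating edges as two-individual ABoxes gives an ExpTime tableau procedure for SHIQ knowledge bases under either coding of numbers. Its soundness rests on one sum of inequalities, and its completeness on gluing open leaves. It needs no rule priorities beyond the stated side conditions, no deletion of edges and no auxiliary concept constructors.

Our results concern correctness and worst-case complexity only. The calculus omits several optimizations of [8]. For example, it applies (role) and (choose) to every existential restriction, it does not cache non-states, and it tests feasibility only when all open leaves of a state are saturated. We make no claim about its performance in practice.

## References

1. B. Bednarczyk, O. Fiuk. Presburger Büchi tree automata with applications to logics with expressive counting. *Proc. WoLLIC*, 2022.
2. Y. Ding, V. Haarslev. An ExpTime tableau-based decision procedure for ALCQI. *Proc. DL 2007*, CEUR-WS 250. See also Y. Ding, arXiv:cs/0703051.
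3. R. Goré, L. A. Nguyen. ExpTime tableaux for ALC using sound global caching. *J. Automated Reasoning* 50, 2013.
4. R. Goré, F. Widmann. Sound global state caching for ALC with inverse roles. *Proc. TABLEAUX*, 2009.
5. I. Horrocks, U. Sattler, S. Tobies. Reasoning with individuals for the description logic SHIQ. *Proc. CADE-17*, 482–496, 2000.
6. C. Kupke, D. Pattinson, L. Schröder. Coalgebraic reasoning with global assumptions in arithmetic modal logics. arXiv:2009.00971.
7. C.-H. Lu, T. Tan. On two-variable guarded fragment logic with expressive local Presburger constraints. arXiv:2206.13731.
8. L. A. Nguyen. ExpTime tableaux for the description logic SHIQ based on global state caching and integer linear feasibility checking. arXiv:1205.5838 (the revised version, stated for unary coding).
9. L. A. Nguyen, J. Golińska-Pilarek. ExpTime tableaux with global caching for the description logic SHOQ. arXiv:1405.7221.
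10. H. J. Ohlbach, J. Koehler. Modal logics, description logics and arithmetic reasoning. *Artificial Intelligence* 109, 1–31, 1999.
11. C. H. Papadimitriou. On the complexity of integer programming. *J. ACM* 28(4), 765–768, 1981.
12. V. R. Pratt. A near-optimal method for reasoning about action. *J. Computer and System Sciences* 20(2), 231–254, 1980.
13. S. Rudolph, M. Krötzsch, P. Hitzler. Type-elimination-based reasoning for the description logic SHIQbs using decision diagrams and disjunctive Datalog. *Logical Methods in Computer Science* 8(1:12), 2012.
14. S. Tobies. *Complexity Results and Practical Algorithms for Logics in Knowledge Representation.* PhD thesis, RWTH Aachen, 2001. arXiv:cs/0106031.
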